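# GREEDY ORDERING AND THE COMPLEXITY OF AN UNORDERED LIST

Claude

*Autonomous unpublished manuscript*

For data without a natural order, Rissanen proposed to encode at each step the remaining observation that the current fit predicts best. We determine the length of this greedy code for Gaussian linear regression with unknown covariance, and for scalar regression with the error measure $|e|^\alpha$, $\alpha>1$, and unknown scale. The estimates start from fixed fictitious data. The observations are i.i.d., with bounded regressors in general position and a response that has enough moments and a smooth conditional density, positive at the initial fit. The model need not be correct. With probability one, the length exceeds the minimized negative log likelihood by $(k/2)\log n+O(1)$, where $k$ is the number of parameters. In the sampling order, by contrast, the coefficient is known to depend on the source. If the variance of a scalar Gaussian response is held fixed, the penalty is bounded and the selection of variables is inconsistent. For a Gaussian mean and covariance, the best of all orders charges nothing of order $\log n$ for the mean.

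**1. Introduction.** A predictive code describes each observation with parameters fitted to the earlier ones, Dawid (1984), Rissanen (1986). Its length depends on the order of the data, even when the order means nothing. For such data Rissanen (1986) suggested minimizing over all orders and, as a practical substitute, a greedy rule, his equation (2.6). He used the rule to select regressors and reported that it mattered in practice. We ask what this rule charges for a parameter.

There is little reason to expect the usual $\frac12\log n$. The greedy rule shows the estimator the observations that agree with it most, so the estimates are far from their final values through most of the coding. Even in the sampling order, the usual charge requires a correct model. For one-parameter exponential families, Grünwald and de Rooij (2005) showed that it is otherwise multiplied by the ratio of the actual to the modeled variance of the sufficient statistic. Wei (1992) has related results for regression. Grünwald and Kotłowski (2010) showed that other estimators within such a family do not remove the defect. Their remedy, like that of Kotłowski, Grünwald and de Rooij (2010), predicts with densities outside the family. Grünwald and de Rooij (2005, Section 5.3) point out that their theorem does not cover reordered samples, and we know of no asymptotic formula for the greedy code.

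Our main result is that in Gaussian regression with unknown covariance the greedy rule charges exactly $\frac12\log n$ per parameter, with a bounded remainder, for every source that meets the regularity conditions of Section 3. Reordering alone thus removes the dependence on the source, and the predictions stay in the family. The charge accumulates in two regimes, neither of which has the usual rate. The same formula holds for scalar regression with every power error measure of exponent above one.

We then show that the formula fails for two nearby procedures. With the variance fixed, as in predictive least squares, the same order produces no logarithmic penalty. Exact minimization over the orders, which the greedy rule was meant to imitate, loses the charge for a Gaussian mean.

The closest procedure studied elsewhere is the forward search of robust statistics, Atkinson and Riani (2000), which Johansen and Nielsen (2016) analyze for subsets holding a fixed fraction of the sample. Our logarithmic term arises entirely from subsets of size $o(n)$. Kontonis, Ma and Tzamos (2023) study regression in which the learner chooses the order without seeing the responses.

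**2. Greedy predictive coding.** The data are pairs $(u_i,x_i)$, $i=1,\dots,n$, with regressors $u_i\in\mathbb R^p$, $p\ge0$, and responses $x_i\in\mathbb R^d$. The models are densities $\phi_\theta(x|u)$, and logarithms are natural. After $t$ steps, call the $t$ coded observations *used*, and let $\theta_t$ be the estimate formed from them. The greedy rule takes for $i(t+1)$ an unused index that maximizes $\phi_{\theta_t}(x_i|u_i)$, with ties broken arbitrarily. We compare

$$L=-\sum_{t=0}^{n-1}\log\phi_{\theta_t}(x_{i(t+1)}|u_{i(t+1)})\qquad\text{and}\qquad M=\min_\theta\Big\{-\sum_{i=1}^n\log\phi_\theta(x_i|u_i)\Big\}.\tag{2.1}$$

A decoder who knows the regressors in the order of coding recovers the list of pairs, but not their original order.

In the Gaussian family, $x$ has mean $Bu$ and covariance $V$, so that $k=pd+d(d+1)/2$. As in Grünwald and de Rooij (2005), we start the estimates from fictitious data. Fix a $d\times p$ matrix $B_0$, positive definite matrices $\Lambda$ and $\Psi$, and a number $a>0$. Throughout, $\tau=t+a$. Let $B_t$ minimize

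$$\Psi+(B-B_0)\Lambda(B-B_0)'+\sum_{\rm used}(x_i-Bu_i)(x_i-Bu_i)'\tag{2.2}$$

in the semidefinite order, let $S_t$ be the minimum, and put $V_t=S_t/\tau$. Explicitly,

$$A_t=\Lambda+\sum_{\rm used}u_iu_i',\qquad B_t=\Big(B_0\Lambda+\sum_{\rm used}x_iu_i'\Big)A_t^{-1}.$$

The following identities hold in any order. If $(u,x)$ is the observation coded next, put

$$e_t=x-B_tu,\qquad y_t=e_t'V_t^{-1}e_t,\qquad h_t=u'A_t^{-1}u.$$

The standard least-squares recursions are

$$S_{t+1}=S_t+\frac{e_te_t'}{1+h_t},\qquad \det A_{t+1}=(1+h_t)\det A_t.\tag{2.3}$$

Define $v_t$ and $j_t$ by $1+v_t=\det S_{t+1}/\det S_t$ and $j_t=y_t-\tau v_t$. Then $j_t=y_th_t/(1+h_t)$. With $F_t=\frac\tau2\log\det V_t+\frac{td}2\log 2\pi e$, subtracting $F_{t+1}-F_t$ from each term of $L$ gives

$$L=F_n-F_0+\sum_{t<n}r_t,\tag{2.4}$$

$$2r_t=y_t-d-(\tau+1)\{\log(1+v_t)-d\log(1+1/\tau)\}.\tag{2.5}$$

Each $r_t$ is nonnegative, and $F_n$ does not depend on the order. From $0\le v-\log(1+v)\le v^2/2$ and $0\le v_t\le y_t/\tau$ we get

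$$\Big|2r_t-j_t-\frac d{2\tau}\Big|\le C\,\frac{y_t+y_t^2}{\tau}+\frac C{\tau^2}.\tag{2.6}$$

When $y_t=O(1)$ and $j_t=O(1/\tau)$, one more term of the expansion gives

$$2r_t=j_t+\frac{y_t^2-2y_t+d}{2\tau}+O(\tau^{-2}).\tag{2.7}$$

**3. Main formula.** Let the observations be i.i.d. with a law $P$ satisfying the following conditions.

(a) The regressor $u$ is bounded, and $P(\xi'u=0)=0$ for every $\xi\ne0$.

(b) The response has a conditional density $f(x|u)$ that is bounded in $(u,x)$ and continuously differentiable in $x$, and $f(B_0u|u)>0$ with positive probability.

(c) $E|\nabla_x\log f(x|u)|^q<\infty$ for some $q>d$.

Condition (a) covers $u=1$ and polynomial regression with a bounded, continuously distributed abscissa. The conditional mean need not be linear, the conditional variance need not be constant, and the errors need not be Gaussian. By $O(1)$ we mean a quantity that, with probability one, is bounded for all large $n$ by a nonrandom constant. The constant may depend on $P$, the model and the fictitious data.

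THEOREM 1. *Assume* (a)–(c) *and $E|x|^4<\infty$. For the Gaussian family with the estimates* (2.2) *and the greedy order,*

$$L=M+\frac k2\log n+O(1),\qquad k=pd+\frac{d(d+1)}2.\tag{3.1}$$

*Moreover, with $t^*=n^{2/(d+2)}$,*

$$\sum_{t<t^*}\frac{y_t}\tau+\sum_{t^*\le t<n}\frac{|y_t-(d+2)|}\tau=O(1).\tag{3.2}$$

Appendix A contains the proof.

DISCUSSION. Equation (3.2) describes the two regimes. Before $t^*$ the used observations fit so well that $S_t$ is dominated by $\Psi$. The estimated covariance shrinks like $1/t$, and the standardized errors are near zero. After $t^*$ the squared standardized error is near $d+2$, which is its value on the boundary of a uniformly filled ellipsoid.

On the scale of $\log t$, the value $0$ therefore occurs with frequency $2/(d+2)$ and the value $d+2$ with frequency $d/(d+2)$. This two-point law has mean $d$ and second moment $d(d+2)$. It is the Gauss–Radau quadrature rule for the $\chi^2_d$ law, which $y_t$ would follow asymptotically in the sampling order under a correct model. Since (2.7) is quadratic in $y_t$, the two laws give the same total.

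The order is chosen with the whole sample in view, so (3.1) does not conflict with lower bounds for sequential prediction. Some smoothness is needed. If $p=0$ and $x$ is uniform on $\{-1,0,1\}$, the rule uses all the zeros first, and the next $r_t$ alone is of order $n$. The fixed matrix $\Psi$ also matters, since it creates the first regime. We make no claim for a start without fictitious data, such as the one in Rissanen's regression example.

EXAMPLE 1. Take the normal family with mean zero and unknown variance, so that $p=0$ and $d=k=1$. Put $\kappa=Ex^4/(Ex^2)^2$. In the sampling order, under their moment conditions, Grünwald and de Rooij (2005) obtain the mean redundancy $\frac14(\kappa-1)\log n+O(1)$. The greedy rule simply sorts the data by $|x|$. By (2.7), $r_t$ is then about $1/(4t)$ before $n^{2/3}$ and about $1/t$ afterwards. The coefficient of $\log n$ is $\frac14\cdot\frac23+1\cdot\frac13=\frac12$, whatever $\kappa$ may be.

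The formula is not peculiar to squared errors. Let $d=1$ and $\alpha>1$, and consider

$$\phi_{B,\sigma}(x|u)=c_\alpha\sigma^{-1/\alpha}\exp\{-|x-Bu|^\alpha/(\alpha\sigma)\},\tag{3.3}$$

where $c_\alpha$ normalizes the density. Let $B_t$ minimize

$$G_t(B)=\Psi+(B-B_0)\Lambda(B-B_0)'+\sum_{\rm used}|x_i-Bu_i|^\alpha,\tag{3.4}$$

and put $S_t=G_t(B_t)$ and $\sigma_t=S_t/\tau$.

THEOREM 2. *Let $d=1$ and $\alpha>1$. Assume* (a)–(c) *and $E|x|^{2\alpha}<\infty$. For the family* (3.3) *with the estimates* (3.4) *and the greedy order,*

$$L=M+\frac{p+1}2\log n+O(1).$$

Appendix B contains the proof. Here the regimes meet at $n^{\alpha/(\alpha+1)}$. Their lengths and their rates all depend on $\alpha$, but the total does not.

**4. Fixed variance and exact minimization.** For a scalar response the greedy rule picks the smallest absolute residual, whether or not the variance is estimated. With the variance fixed, the Gaussian code length is equivalent to the sum of squared prediction errors. Let RSS denote the ordinary residual sum of squares of the whole sample.

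THEOREM 3. *Under the assumptions of Theorem 1 with $d=1$, the greedy order gives*

$$0\le\sum_{t<n}e_t^2-\mathrm{RSS}=O(1).$$

The early errors are too small to add up to a logarithm. They do so only when divided by a variance estimate that has collapsed along with them.

Next we replace the greedy order by the best one.

THEOREM 4. *Under the assumptions of Theorem 1 with $p=1$ and $u=1$, the minimum of $L$ over all orders is, with probability one,*

$$M+\frac{k-d}2\log n+o(\log n),\qquad k-d=\frac{d(d+1)}2.$$

Both theorems are proved in Appendix C. In this family the greedy rule misses the minimum by $(d/2+o(1))\log n$, which is the usual charge for the $d$ components of the mean.

**5. Selection of variables.** Suppose the assumptions of Theorem 1 hold for each subset $J$ of the $p$ regressors, and code the data in the greedy order belonging to each $J$. Let $J^*$ consist of the regressors with nonzero coefficients in the best linear predictor under $P$. Then, with probability one, $J^*$ minimizes $L$ for all large $n$.

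Indeed, if $J$ omits a member of $J^*$, the limiting residual covariance has a larger determinant, so $M_J-M_{J^*}$ grows linearly. If $J$ strictly contains $J^*$, the law of the iterated logarithm gives $M_{J^*}-M_J=O(\log\log n)$, which the penalty in (3.1) outweighs. This is the usual argument for the criterion of Schwarz (1978), from which $L$ differs by $O(1)$.

EXAMPLE 2. Let $d=1$, let $u$ satisfy (a), and let $x$ be a linear function of the first $p-1$ regressors plus independent $N(0,s^2)$ noise. All our assumptions hold for every subset. Adding the last regressor lowers RSS by an amount distributed as $s^2\chi_1^2$. By Theorem 3, for some constant $C$, the greedy sum of squared errors prefers the model with the superfluous regressor with probability at least $P(s^2\chi^2_1>C)-o(1)$. The consistency of predictive least squares in the sampling order, Wei (1992), is therefore lost in the greedy order. Estimating the variance restores it, although neither the order nor any point prediction changes.

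## APPENDIX A

PROOF OF THEOREM 1. The letters $c$ and $C$ denote positive nonrandom constants, independent of $t$ and $n$. All statements hold with probability one for all large $n$.

The idea is to avoid following the fit, whose position and shape may wander. We show instead that $y_t$ cannot much exceed $d+2$. This makes $t^{-2}\det V_t$ almost monotone, and its values at two times then force $y_t$ to be near $d+2$ in between. A covariance determinant also serves as a monotone quantity for the concentration steps of Rousseeuw and Van Driessen (1999).

The least-squares estimates $\hat B$ and $\hat V$ converge, the latter to a positive definite limit. By (2.2),

$$n\hat V\preceq S_n-\Psi\preceq n\hat V+(\hat B-B_0)\Lambda(\hat B-B_0)'.\tag{A.1}$$

Hence $F_n=M+O(1)$, and by (2.4) it suffices to evaluate $\sum r_t$.

*Counting observations.* Let $N(T)$ be the number of observations in a set $T$. For a class of sets with shatter coefficients $\mathcal S(\cdot)$, the Vapnik–Chervonenkis relative deviation inequalities state that, with probability at least $1-2\delta$, all $T$ in the class satisfy

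$$|N(T)-nP(T)|^2\le4\max\{N(T),nP(T)\}\log(4\mathcal S(2n)/\delta);$$

see Boucheron, Bousquet and Lugosi (2005, Theorem 5.1). Apply this to the sets defined by at most two polynomial inequalities of degree at most two, for which $\mathcal S$ grows polynomially. With $\delta=n^{-2}$ and the Borel–Cantelli lemma we get

$$|N(T)-nP(T)|\le C\big(\sqrt{nP(T)\log n}+\log n\big).\tag{A.2}$$

In particular, each of $N(T)$ and $nP(T)$ is at most twice the other plus $C\log n$. The bound is uniform, so $T$ may depend on the data.

A *tube* is a set $\{(u,x):x-Bu\in\mathcal E\}$, where $\mathcal E$ is an ellipsoid. Its *section* is the volume of $\mathcal E$. Put $t_0=\lceil n^{1/(d+3)}\rceil$. For each $K$ there is $c>0$ such that, if $t\ge t_0$ and a set $J$ of at least $t/4$ observations lies in a tube of section at most $Kt/n$, then

$$\sum_{i\in J}u_iu_i'\succeq ctI.\tag{A.3}$$

To see this, note that $\omega(\rho)=\sup_{|\xi|=1}P(|\xi'u|\le\rho)$ tends to zero with $\rho$, by (a) and compactness. The part of the tube where $|\xi'u|\le\rho$ has probability at most $\|f\|_\infty K\omega(\rho)t/n$. For small $\rho$ it contains at most $t/8$ observations, and so $\sum_J(\xi'u_i)^2\ge\rho^2t/8$.

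*The last stage.* Let $t_2=\lceil\varepsilon n\rceil$ for a fixed $\varepsilon\in(0,\frac12)$. In this stage the order is arbitrary and the constants depend on $\varepsilon$. For unit $\xi\in\mathbb R^d$ and any $B$,

$$P(|\xi'(x-Bu)|\le\rho)\le P(|x|>R)+CR^{d-1}\rho.$$

Choose $R$ and then $\rho$ so that this bound and $\omega(\rho)$ are below $\varepsilon/8$. For $t\ge t_2$, (A.2) shows that at least half of the used observations lie outside any one such set. Hence $V_t\succeq cI$ and $A_t\succeq cnI$.

Since $\sum|x_i|\le Cn$, it follows that $|B_t|\le C$. Also $h_t\le C/n$ and $y_t\le C(1+|x_{i(t+1)}|^2)$. By (2.6) and the strong law for $|x|^4$,

$$\sum_{t\ge t_2}(r_t+y_t/\tau)=O(1).\tag{A.4}$$

*The first stage.* Put $W_t=\sum_{s<t}|e_s|^2$. By (2.2) and (2.3),

$$\Psi\preceq S_t\preceq\Psi+W_tI,\qquad |B_t-B_0|^2\le CW_t.$$

By (b), on a set of $u$ of positive probability we have $f(x|u)\ge c$ whenever $|x-B_0u|\le c$. So there is $\eta\in(0,1)$ such that $W_t\le\eta$ implies

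$$P(|x-B_tu|\le\rho)\ge c\rho^d\qquad\text{for }\rho\le\eta.$$

Take $\rho=C((t+\log n)/n)^{1/d}$, where $t\le n^{2/(d+2)}$. By (A.2) this tube contains more than $t$ observations, and hence an unused one. The greedy choice therefore satisfies

$$y_t\le C\tau\Big(\frac{t+\log n}n\Big)^{2/d},\qquad |e_t|^2\le C\Big(\frac{t+\log n}n\Big)^{2/d}.\tag{A.5}$$

Let $t_1=\lceil\delta n^{2/(d+2)}\rceil$, where $\delta<1$ is now a small constant. The second bound sums over $t<t_1$ to at most $C\delta^{1+2/d}\le\eta$. By induction, $W_{t_1}\le\eta$ and (A.5) holds for all $t<t_1$.

For $t_0\le t\le t_1$ we have

$$\sum_{\rm used}|x_i-B_tu_i|^2\le W_t\le Ct(t/n)^{2/d}.$$

Half of the used observations thus lie in a tube of section $Ct/n$, and (A.3) gives $h_t\le C/t$. For $t_0\le t<t_1$, (A.5) also gives $y_t\le C(t/t_1)^{1+2/d}$. For the earlier terms, $j_t\le y_t$ and $\sum_{t<t_0}y_t\to0$. From (2.6) we conclude that

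$$\sum_{t<t_1}\frac{y_t}\tau=O(1),\qquad 2\sum_{t<t_1}r_t=\frac d2\log t_1+O(1).\tag{A.6}$$

*An upper bound for $y_t$.* Let $t\ge t_1$. Let $z$ be the vector $V_t^{-1/2}(x-B_tu)$ in an orthonormal eigenbasis of $V_t$, with $z_1$ belonging to the least eigenvalue $\lambda_t$. Put

$$Y=\min(y_t,d+3),\qquad T=\{|z|^2<Y\},\qquad g=|z|^2+2z_1^2-Y.$$

By the greedy rule every observation in $T$ is used. Thus $N(T)\le t$ and $P(T)\le Ct/n$. Outside $T$ we have $g\ge0$, and (2.2) gives $\sum_{\rm used}zz'\preceq\tau I$. Therefore

$$\sum_Tg\le\sum_{\rm used}g\le(d+2)\tau-tY,\tag{A.7}$$

where $\sum_T$ runs over the observations in $T$. Write

$$g1_T=\int_0^{3Y}1_{T\cap\{g+Y>s\}}\,ds-Y1_T.$$

Applying (A.2) under the integral gives $\sum_Tg=nE(g1_T)+O(\sqrt{t\log n})$.

Now fix $u$ and $z_2,\dots,z_d$. If nonempty, the corresponding chord of $T$ has the form $|z_1|<b$, and on it $g=3z_1^2-b^2$. This has Lebesgue integral zero. The chord has length at most $C\lambda_t^{1/2}$ in the $x$-space, and the oscillation of $f$ on it is at most $\int|\nabla f|$. So along the chord $|\int gf|\le C\lambda_t^{1/2}\int|\nabla f|$. Integrate over the other variables, noting that $\nabla f=0$ wherever $f=0$. By (c) and Hölder's inequality,

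$$|E(g1_T)|\le C\lambda_t^{1/2}E(1_T|\nabla\log f|)\le C\lambda_t^{1/2}(t/n)^{1-1/q}.$$

Thus $|\sum_Tg|\le t\vartheta_t$, and (A.7) gives $Y\le d+2+\vartheta_t$, where

$$\vartheta_t=C\big\{\sqrt{(\log n)/t}+\lambda_t^{1/2}(n/t)^{1/q}\big\}.$$

It follows that

$$y_t\le d+2+\vartheta_t\qquad\text{whenever }\vartheta_t<1.\tag{A.8}$$

*The middle stage.* Put $D_t=(n/\tau)^2\det V_t$. Then

$$\log\frac{D_{t+1}}{D_t}=\log(1+v_t)-(d+2)\log(1+1/\tau)\le\frac{y_t-d-2}\tau+\frac C{\tau^2}.\tag{A.9}$$

The first stage gives $D_{t_1}\le D$, where $D=\delta^{-d-2}\det(\Psi+I)$. As long as $D_t\le2D$, we have $\lambda_t\le C(t/n)^{2/d}$, and hence

$$\vartheta_t\le C\big\{\sqrt{(\log n)/t}+(t/n)^\gamma\big\},\qquad\gamma=\frac1d-\frac1q>0.\tag{A.10}$$

This constant does not depend on $\varepsilon$. Choose $\varepsilon$ so small that, for large $n$, the right side is below one on $t_1\le t<t_2$ and its sum with weights $1/\tau$ is below $\frac12\log2$. By (A.8), (A.9) and induction, $D_t\le2D$ for $t_1\le t\le t_2$. In particular $y_t\le d+3$ for $t_1\le t<t_2$.

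The last stage gives $D_{t_2}\ge c$. Summing (A.9) therefore yields $\sum(d+2-y_t)/\tau\le C$ over $t_1\le t<t_2$. The negative parts of these terms have a bounded sum, by (A.8) and (A.10). Hence

$$\sum_{t_1\le t<t_2}\frac{|y_t-d-2|}\tau=O(1).\tag{A.11}$$

Since $t^*/t_1$ is bounded, (3.2) follows from (A.4), (A.6) and (A.11).

For $t_1\le t\le t_2$, half of the used observations satisfy $|z|^2\le4d$. This tube has section $C(\det V_t)^{1/2}\le Ct/n$. By (A.3), $ctI\preceq A_t\preceq CtI$, and so $h_t\le C/t$. Telescoping the determinants in (2.3), as in Lai and Wei (1982), we obtain

$$\sum_{t_1\le t<t_2}h_t=p\log(n/t_1)+O(1).\tag{A.12}$$

Now (2.7) applies, with $j_t=y_th_t+O(\tau^{-2})$. By (A.11) we may replace $y_t$ by $d+2$ in its sum. Adding (A.4) and (A.6) gives

$$2\sum_{t<n}r_t=\frac d2\log t_1+\Big\{(d+2)p+\frac{d(d+3)}2\Big\}\log\frac n{t_1}+O(1).$$

The coefficient of $\log n$ is

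$$\frac d{d+2}+pd+\frac{d^2(d+3)}{2(d+2)}=pd+\frac{d(d+1)}2=k.\qquad\square$$

## APPENDIX B

PROOF OF THEOREM 2. Keep the definitions of $A_t$, $h_t$, $e_t$ and $t_0$. Put $m=t/n$, $w=|e_t|$ and $y_t=w^\alpha/\sigma_t$. Write

$$S_{t+1}=S_t+w^\alpha-\rho_t,\qquad 0\le\rho_t\le w^\alpha.$$

With $1+v_t=S_{t+1}/S_t$ we now have $j_t=y_t-\tau v_t=\rho_t/\sigma_t$. If $F_t=(\tau/\alpha)\log\sigma_t+t(1/\alpha-\log c_\alpha)$, then (2.4) holds, and so do (2.5)–(2.7) with $d=1$ and $\alpha r_t$ in place of $2r_t$. The new task is to evaluate $\rho_t$, for which there is no exact recursion.

*A bound for one step.* In this appendix $z=x-B_tu$ is the unstandardized residual. Put

$$b(z,s)=|z-s|^\alpha-|z|^\alpha+\alpha|z|^{\alpha-1}\operatorname{sgn}(z)s\ge0.$$

The gradient of $G_t$ vanishes at $B_t$, so

$$R(\Delta):=G_t(B_t+\Delta)-G_t(B_t)=\Delta\Lambda\Delta'+\sum_{\rm used}b(z_i,\Delta u_i).$$

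With $u$ the regressor coded next,

$$\rho_t=\max_\Delta\{w^\alpha-|e_t-\Delta u|^\alpha-R(\Delta)\}.\tag{B.1}$$

Let $t\ge t_0$. Since $f$ is bounded, (A.2) shows that for small $c$ at most $t/4$ observations have $|z_i|<cm$. In particular $\sigma_t\ge cm^\alpha$. Suppose also that

$$\sum_{\rm used}|z_i|^\alpha\le Ctm^\alpha,\qquad w^{\alpha-1}=o(tm^{\alpha-1}),\tag{B.2}$$

uniformly in the range of $t$ considered. Then at least $t/4$ used observations have $cm\le|z_i|\le Cm$. For them, homogeneity and compactness give $b(z_i,s)\ge cm^{\alpha-2}s^2$ when $|s|\le Cm$. By (A.3) and the convexity of $R$,

$$A_t\succeq ctI,\qquad R(\Delta)\ge ctm^{\alpha-2}|\Delta|\min(|\Delta|,m).$$

At the maximizer $\Delta_t$ in (B.1), both $R(\Delta_t)$ and $\rho_t$ are at most $Cw^{\alpha-1}|\Delta_t|$, by the convexity of $|\cdot|^\alpha$. Hence

$$|\Delta_t|\le\frac{Cw^{\alpha-1}}{tm^{\alpha-2}},\qquad\rho_t\le\frac{Cw^{2\alpha-2}}{tm^{\alpha-2}}.\tag{B.3}$$

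*The last stage.* For $t\ge t_2=\lceil\varepsilon n\rceil$ we have $cn\le S_t\le G_t(0)\le Cn$. As in Appendix A, for each $B$ half of the used observations satisfy $|Bu_i|\ge c|B|$. Since

$$\sum_{\rm used}|B_tu_i|^\alpha\le C\Big(S_t+\sum_i|x_i|^\alpha\Big)\le Cn,$$

$B_t$ is bounded. The same arguments bound the maximum likelihood estimate of $B$ and keep that of $\sigma$ between $c$ and $C$. Thus $F_n=M+O(1)$, as in (A.1).

Further, $w\le C(1+|x_{i(t+1)}|)\le Cn^{1/\alpha}$, so (B.2) holds and $j_t\le Cw^{2\alpha-2}/n$. By (2.6) and the moment assumption, $\sum_{t\ge t_2}r_t=O(1)$.

*The first stage.* Put $W_t=\sum_{s<t}|e_s|^\alpha$ and $t_1=\lceil\delta n^{\alpha/(\alpha+1)}\rceil$. Again $\Psi\le S_t\le\Psi+W_t$ and $|B_t-B_0|^2\le CW_t$. For small $\delta$, the induction leading to (A.5) gives $W_{t_1}\le\eta$ and $w\le C(t+\log n)/n$ for $t<t_1$.

Thus $\sum_{t<t_0}y_t\to0$. For $t_0\le t<t_1$, (B.2) holds, $y_t\le C(t/t_1)^{\alpha+1}$, and (B.3) gives $j_t\le Cm^\alpha$. By (2.6),

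$$\alpha\sum_{t<t_1}r_t=\tfrac12\log t_1+O(1).\tag{B.4}$$

*The middle stage.* Take

$$Y=\min(y_t,\alpha+2),\qquad T=\{|z|^\alpha<Y\sigma_t\},\qquad g=(\alpha+1)|z|^\alpha/\sigma_t-Y.$$

Again $g\ge0$ outside $T$, and $g$ integrates to zero on each chord of $T$. The argument for (A.8) gives

$$\Big|\sum_Tg\Big|\le t\vartheta_t,\qquad\sum_{\rm used}g\le(\alpha+1)\tau-tY,\tag{B.5}$$

with $\sigma_t^{1/\alpha}$ replacing $\lambda_t^{1/2}$ in $\vartheta_t$. The quantity $D_t=(n/\tau)^\alpha\sigma_t$ satisfies (A.9) with $\alpha+1$ replacing $d+2$. It is bounded above at $t_1$ and below at $t_2$. For small $\varepsilon$, the same induction gives (A.10) with $\gamma=1-1/q$ and, over $t_1\le t<t_2$,

$$cm^\alpha\le\sigma_t\le Cm^\alpha,\qquad y_t\le\alpha+2,\qquad\sum\frac{|y_t-\alpha-1|}\tau=O(1).\tag{B.6}$$

So $w\le Cm$ and (B.2) holds. Consequently $|\Delta_t|\le C/n$, both $j_t$ and $h_t$ are $O(1/t)$, and (A.12) holds.

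*The value of $j_t$ in the middle stage.* For a small constant $\zeta>0$ put

$$\chi=|y_t-\alpha-1|+m^\gamma+n^{-\zeta}.$$

By (B.6), the sum of $\chi/t$ over this stage is bounded. Since $t\ge\sqrt n$, each of the finitely many error terms below of the form $t^{-c}\log n$ is $O(\chi)$ if $\zeta$ is small. We claim that

$$j_t=\tfrac\alpha2y_th_t+O(\chi/t).\tag{B.7}$$

This is clear when $\chi\ge1$. Otherwise $cm\le w\le Cm$ and $T=\{|z|<w\}$.

First consider the used observations outside $T$. For them $g\ge\alpha|z|^\alpha/\sigma_t$. By (B.5), their sum of $|z_i|^\alpha$ is $O(\chi tw^\alpha)$. Their number is therefore $O(\chi t)$, and their sum of $|z_i|^{\alpha-2}$ is $O(\chi tw^{\alpha-2})$.

For $0<s\le w$ let $U(s)=\sum_{|z_i|<s}u_iu_i'$. We have just seen that $U(w)=A_t+O(\chi t)$. Applying (A.2) to the sets $\{|z|<s,\ (\xi'u)^2>r\}$ and integrating over $r$ gives

$$U(s)=nE(uu'1_{|z|<s})+O(\sqrt{t\log n}).$$

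For fixed $u$, the averages of $f$ over $|z|<s$ and $|z|<w$ differ by at most $\int_{|z|<w}|f'|$. By Hölder's inequality this integral has mean $O(m^\gamma)$. Hence

$$U(s)=\frac sw\{A_t+O(\chi t)\}+O(\sqrt{t\log n}).$$

Put $s_0=\sqrt t/n$, and integrate $s^{\alpha-2}\,dU(s)$ by parts over $[s_0,w)$. The last error term contributes

$$O\big(\sqrt{t\log n}\,(w^{\alpha-2}+s_0^{\alpha-2})\big)=O(\chi tw^{\alpha-2}),$$

because $\alpha>1$. Also $(s_0/w)^{\alpha-1}=O(\chi)$. After adding the used observations outside $T$, we obtain

$$(\alpha-1)\sum_{{\rm used},\,|z_i|\ge s_0}|z_i|^{\alpha-2}u_iu_i'=w^{\alpha-2}\{A_t+O(\chi t)\}.\tag{B.8}$$

Now let $|\Delta|\le C_1/n$, with $C_1$ fixed. For $|z_i|\ge s_0$, Taylor's formula gives

$$b(z_i,\Delta u_i)=\tfrac12\alpha(\alpha-1)|z_i|^{\alpha-2}(\Delta u_i)^2\{1+O(t^{-1/2})\}.$$

For $|z_i|<s_0$ we use $b(z_i,\Delta u_i)\le Cn^{-\alpha}(1+n|z_i|)^{\alpha-2}$. By (A.2), each shell $l\le n|z|<l+1$ contains $O(\log n)$ observations. These terms therefore total

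$$O(n^{-\alpha}t^{(\alpha-1)/2}\log n)=O(\chi m^\alpha/t).$$

The ratio of $\Delta\Lambda\Delta'$ to $m^\alpha/t$ is $O(n^{\alpha-2}t_1^{1-\alpha})=O(n^{-2/(\alpha+1)})$. Finally, $b(e_t,\Delta u)=O(m^\alpha/t^2)$. By (B.8), the expression maximized in (B.1) is therefore

$$\alpha w^{\alpha-2}\big(e_t\Delta u-\tfrac12\Delta A_t\Delta'\big)+O(\chi m^\alpha/t),$$

uniformly for $|\Delta|\le C_1/n$. For large $C_1$ this ball contains both $\Delta_t$ and the maximizer $e_tu'A_t^{-1}$ of the quadratic. Thus $\rho_t=\frac\alpha2w^\alpha h_t+O(\chi m^\alpha/t)$, and division by $\sigma_t$ proves (B.7).

Combining (2.7), (A.12), (B.4), (B.6) and (B.7) gives

$$\alpha\sum_{t<n}r_t=\frac12\log t_1+\frac{\alpha(\alpha+1)p+\alpha^2}2\log\frac n{t_1}+O(1)=\frac{\alpha(p+1)}2\log n+O(1).\qquad\square$$

## APPENDIX C

PROOF OF THEOREM 3. By (2.3),

$$\sum_te_t^2-\mathrm{RSS}=(S_n-\Psi-\mathrm{RSS})+\sum_t\frac{e_t^2h_t}{1+h_t}.$$

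The first term lies in $[0,C]$ by (A.1). Split the last sum into the three stages of Appendix A. The first contributes at most $W_{t_1}\le\eta$. In the middle stage, $e_t^2=y_tV_t\le C(t/n)^2$ and $h_t\le C/t$. In the last, $e_t^2\le C(1+x_{i(t+1)}^2)$ and $h_t\le C/n$. All three contributions are bounded. $\square$

PROOF OF THEOREM 4. In every order $h_t=1/(t+\Lambda)$, so $\tau h_t=1+O(1/\tau)$. Put $l_t=\log(1+v_t)$. Since $y_t=\tau(1+h_t)v_t$ and $v_t\ge l_t+l_t^2/2$, (2.5) gives

$$2r_t\ge\frac{\tau l_t^2}2+(\tau h_t-1)l_t+\frac d{2\tau}-\frac C{\tau^2}\ge d\,l_t-\frac{d^2-d}{2\tau}-\frac C{\tau^2}.$$

The second step uses $\tau l^2/2-bl\ge-b^2/(2\tau)$ with $b=d+1-\tau h_t$. Now $\sum l_t=\log(\det S_n/\det\Psi)=d\log n+O(1)$. Hence $2\sum r_t\ge\frac12d(d+1)\log n-C$ in every order.

For the reverse bound, choose $s>0$ so small that $f$ is positive at the $2d$ points obtained by moving from $B_0$ a distance $s\sqrt d$ in each direction along each coordinate axis. The uniform law on these points has mean $B_0$ and covariance $s^2I$. Fix a small $\eta>0$. For the first $\lceil\varepsilon n\rceil$ steps, take observations cyclically from the balls of radius $\eta$ about these points. By the strong law there are enough of them if $\varepsilon$ is small.

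During these steps $y_t$ is bounded. Once $t$ exceeds a constant depending on $\eta$, we have $B_t=B_0+O(\eta)$ and $V_t=s^2I+O(\eta)$, so $y_t=d+O(\eta)$. By (2.7),

$$2r_t=\frac{d^2+d+O(\eta)}{2\tau}+O(\tau^{-2}).$$

The remaining observations, in any order, contribute $O(1)$ by (A.4). Letting $\eta$ tend to zero along a sequence completes the proof. $\square$

## REFERENCES

ATKINSON, A. C. and RIANI, M. (2000). *Robust Diagnostic Regression Analysis*. Springer, New York.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* **9** 323–375.

DAWID, A. P. (1984). Present position and potential developments: some personal views, statistical theory, the prequential approach. *J. Roy. Statist. Soc. Ser. A* **147** 278–292.

GRÜNWALD, P. and DE ROOIJ, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. In *Proc. 18th Conference on Learning Theory* 652–667. arXiv:cs/0502004.

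GRÜNWALD, P. and KOTŁOWSKI, W. (2010). Prequential plug-in codes that achieve optimal redundancy rates even if the model is wrong. arXiv:1002.0757.

JOHANSEN, S. and NIELSEN, B. (2016). Analysis of the Forward Search using some new results for martingales and empirical processes. *Bernoulli* **22** 1131–1183.

KONTONIS, V., MA, M. and TZAMOS, C. (2023). The gain from ordering in online learning. In *Advances in Neural Information Processing Systems* **36**.

KOTŁOWSKI, W., GRÜNWALD, P. and DE ROOIJ, S. (2010). Following the flattened leader. In *Proc. 23rd Conference on Learning Theory*.

LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080–1100.

ROUSSEEUW, P. J. and VAN DRIESSEN, K. (1999). A fast algorithm for the minimum covariance determinant estimator. *Technometrics* **41** 212–223.

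SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

WEI, C. Z. (1992). On predictive least squares principles. *Ann. Statist.* **20** 1–42.
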